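\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\LinUCB}{\textsc{LinUCB}}
\newcommand{\LinRel}{\textsc{LinRel}}

\title{An Elliptical Potential Lemma\\ for Least-Squares Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Carpentier, Vernade and Abbasi-Yadkori extended the Elliptical Potential Lemma to powers of the design matrix and suggested heavy-tailed bandits as a use. We determine how far their bound can be strengthened in that direction, by replacing the potential with the $\ell_q$ norm of the ridge regression weights. We find the worst case of the resulting sum, up to absolute constants, for all $q\in[1,2]$. For $q=1$ and large horizons it is $T\sqrt{d\min\{d,\log\log T\}}$, where the known bound was $T\sqrt{d\log T}$, and in fixed dimension it is asymptotic to $2dT$. For fixed $q>1$ it is $\sqrt d\,T^{1/q}(\log T)^{1-1/q}$, and no estimator achieves a better order under noise with $q$ moments.
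\end{abstract}

\section{Introduction}

The prediction of ridge regression is a weighted sum of past responses. For covariates $u_s\in\R^d$, responses $y_s$ and regularized design matrix $V_t$, it reads
\[
\langle u_t,\hat\theta_t\rangle=\sum_{s<t}a_{t,s}\,y_s,\qquad a_{t,s}=u_t^\top V_t^{-1}u_s .
\]
This point of view goes back, in linear bandits, to \LinRel~\cite{auer}. The relevant norm of the weight vector $a_t=(a_{t,s})_{s<t}$ depends on the errors in the responses. It is the $\ell_2$ norm for noise of finite variance, and the $\ell_q$ norm for noise with only $q<2$ moments. For bounded but otherwise arbitrary errors, as in a misspecified model, it is the $\ell_1$ norm, the pointwise form of the Lebesgue constant (see \cite{maran} for random designs). The Elliptical Potential Lemma \cite[Lemma 11]{abbasi} controls the sum of the $\ell_2$ norms.

Carpentier, Vernade and Abbasi-Yadkori \cite{cva} bound sums of the potentials $\|u_t\|_{V_t^{-p}}$ and name heavy-tailed bandits as a possible application. For $p=2-2/q$, and up to the effect of regularization, their potential equals $\|a_t\|_q$ on basis vectors and is at most $\|a_t\|_q$ in general. This note asks how much of their bound survives for the larger sum
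\[
\sum_{t=1}^T\|a_t\|_q,\qquad 1\le q\le2 .
\]
The best earlier estimate that we know of is $O(T^{1/q}\sqrt{d\log T})$. It comes from the inequality $\|a_t\|_q\le t^{1/q-1/2}\|u_t\|_{V_t^{-1}}$, which is used for heavy-tailed bandits in \cite{xue} and, with $q=1$, for misspecified bandits in \cite{lsw}. We show that this estimate is loose for every $q<2$, and we match the improved bound with an example.

The upper bound in Section~\ref{sec:proof} starts from the fact that the bound of \cite{cva} has no logarithm at $p=2$, and restarts that case at every round. One further step is a time-varying version of the bound of Boyd and Doyle \cite{boyd} on the $\ell_1$ norm of an impulse response. Our example combines the exponentially growing sequence of Li, Wang and Zhou \cite{li} with random signs and with separated time scales, which also appear in \cite{boyd}.

\section{Setting and problem}

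Fix $\lambda\ge1$ and vectors $u_1,\dots,u_T$ in the Euclidean unit ball of $\R^d$. We write $\|x\|_M^2=x^\top Mx$ and
\[
V_t=\lambda I+\sum_{s<t}u_su_s^\top,\qquad \hat\theta_t=V_t^{-1}\sum_{s<t}y_su_s,\qquad L=\log\Big(1+\frac{T}{d\lambda}\Big).
\]
Throughout, $q\in[1,2]$ and $p=2-2/q\in[0,1]$. The object of study is
\[
W_q=\sum_{t=1}^T\|a_t\|_q=\sum_{t=1}^T\Big(\sum_{s<t}|u_t^\top V_t^{-1}u_s|^q\Big)^{1/q},
\]
and $W_q^*$ denotes its supremum over all such sequences.

For fixed $0<p<1$ and $T\ge d\lambda$, Proposition 1 and Lemma 1 of \cite{cva} give
\begin{equation}\label{eq:cva}
\sum_{t=1}^T\|u_t\|_{V_t^{-p}}=O\big(d^{p/2}\,T^{1-p/2}\big).
\end{equation}
Cycling through the canonical basis attains this order, so the room for improvement lies in the left-hand side. If all the $u_s$ are basis vectors and $u_t$ has occurred $N$ times before, then
\[
\|u_t\|_{V_t^{-p}}=\frac{(N+\lambda)^{1/q}}{N+\lambda},\qquad \|a_t\|_q=\frac{N^{1/q}}{N+\lambda}.
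\]
For general sequences $W_q$ is the larger sum, up to a regularization term.

\begin{lemma}\label{lem:compare}
Every sequence satisfies $\sum_{t=1}^T\|u_t\|_{V_t^{-p}}\le W_q+\sqrt{2dT\lambda^{1-p}}$.
\end{lemma}

\begin{proof}
Take a unit vector $x\in\R^d$ and $w\in\R^{t-1}$ with $\|w\|_q=1$. The function
\[
F(z)=x^\top V_t^{-z/2}\sum_{s:\,w_s\neq0}\operatorname{sign}(w_s)\,|w_s|^{q(1-z/2)}\,u_s
\]
is entire, and bounded on the strip $0\le\operatorname{Re}z\le1$. On $\operatorname{Re}z=0$, the triangle inequality gives $|F|\le1$. On $\operatorname{Re}z=1$ we also have $|F|\le1$, because the matrix with columns $V_t^{-1/2}u_s$, $s<t$, is a contraction. The three-lines theorem gives $|F(p)|\le1$. As $q(1-p/2)=1$, this proves that $\|\sum_sw_su_s\|_{V_t^{-p}}\le\|w\|_q$ for all $w$.

The identity $u_t=\sum_{s<t}a_{t,s}u_s+\lambda V_t^{-1}u_t$ now yields
\[
\|u_t\|_{V_t^{-p}}\le\|a_t\|_q+\lambda^{1-p/2}\|u_t\|_{V_t^{-2}}.
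\]
Sum over $t$ and apply Lemma~\ref{lem:restart}(ii) below.
\end{proof}

\subsection{Main result}

The next proposition gives the order of $W_q^*$ uniformly in all four parameters. We use the convention $1/0=\infty$.

\begin{proposition}[Elliptical Potential Lemma for the weights]\label{prop:main}
Let $T\ge2d\lambda$, $q\in[1,2]$ and
\[
m=\min\Big\{d,\ \log_2(1+L),\ \frac1{q-1}\Big\}.
\]
Then
\[
\frac1{600}\sqrt{dm}\;T^{1/q}L^{1-1/q}\ \le\ W_q^*\ \le\ 3\sqrt{dm}\;T^{1/q}L^{1-1/q}.
\]
Moreover $W_1^*\le2dT+dL\sqrt T$, and for fixed $d$ and $\lambda$,
\[
\lim_{T\to\infty}\frac{W_1^*}{T}=2d .
\]
\end{proposition}

Strengthening \eqref{eq:cva} to the weights therefore costs exactly a factor of order $d^{(1-p)/2}L^{p/2}\sqrt m$. At $q=1$, the worst average of $\|a_t\|_1$ grows with the horizon like $\sqrt{d\log\log T}$ until it saturates at order $d$. The proof is in Section~\ref{sec:proof} and uses two lemmas established in Section~\ref{sec:tech}.

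\subsection{Discussion on the optimality of the resulting confidence widths}

In this subsection $\lambda=1$. One may hope that under heavy tails some estimator other than ridge regression recovers the smaller rate \eqref{eq:cva}. This is not possible. Fix the covariates, let $y_s=\langle\theta,u_s\rangle+\eta_s$, and define the minimax error at round $t$ by
\[
\omega_t=\inf_{f}\ \sup_{\theta,\eta}\ \E\big|f(y_1,\dots,y_{t-1})-\langle\theta,u_t\rangle\big| .
\]
The supremum is over $\|\theta\|_2\le1$ and over independent centered noises with $\E|\eta_s|^q\le1$. The estimator $f$ may depend on all the covariates.

\begin{proposition}\label{prop:heavy}
Let $q\in(1,2]$, $q'=q/(q-1)$ and $T\ge\max\{2d,d^{q'}\}$. Then
\[
\frac1{48\sqrt{q'}}\ \le\ \frac{\sup_{u_1,\dots,u_T}\sum_{t=1}^T\omega_t}{\sqrt d\;T^{1/q}(\log T)^{1-1/q}}\ \le\ 10\sqrt{q'},
\]
and ridge regression achieves the upper bound.
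\end{proposition}

\begin{proof}
The error of ridge regression is $\sum_sa_{t,s}\eta_s-\langle\theta,V_t^{-1}u_t\rangle$. Lemma~\ref{lem:vbe} and Lemma~\ref{lem:restart}(ii) give $\sum_t\omega_t\le2W_q+\sqrt{2dT}$. The upper bound follows from Proposition~\ref{prop:main}, since $m\le q'$ and $1\le L\le2\log T$.

For the lower bound, draw $\xi_1,\dots,\xi_T$ independently and uniformly from $\{\pm1\}^d$, and set
\[
u_t=e^{-\alpha(T-t)}\frac{\xi_t}{\sqrt d},\qquad \alpha=\frac{\log T}{4q'T},\qquad \delta=\frac18\sqrt{\frac d{q'}}\Big(\frac{\log T}T\Big)^{1/q'} .
\]
We have $\delta^{q'}\le(\log T)/(64\sqrt T)\le T^{-1/4}\le\|u_t\|_2^{q'}$. Hence, for a fixed $t$, the vector $\theta=\delta u_t/\|u_t\|_2^2$ lies in the unit ball, and $\langle\theta,u_t\rangle=\delta$. For $s<t$ put
\[
\mu_s=\langle\theta,u_s\rangle=\delta e^{-\alpha(t-s)}\langle\xi_s,\xi_t\rangle/d,\qquad \pi_s=(2|\mu_s|)^{q'} .
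\]
By Lemma~\ref{lem:khin},
\[
\E\sum_{s<t}\pi_s\le\frac{(2\delta\sqrt{q'/d})^{q'}}{q'\alpha}=4^{1-q'}\le\frac14 ,
\]
so $\sum_{s<t}\pi_s\le1/2$ with probability at least $1/2$.

Suppose that the covariates satisfy this inequality. As in \cite{bubeck}, let the $y_s$ be independent, equal to $\mu_s/\pi_s$ with probability $\pi_s$ and to $0$ otherwise. Then $\E y_s=\mu_s$ and $(\E|y_s|^q)^{1/q}\le1/2$, so the noise $y_s-\mu_s$ is admissible. All responses vanish with probability at least $1/2$. They also vanish when the parameter and the noise are zero. With $f_0=f(0,\dots,0)$, the worst error of $f$ is thus at least $\max\{|f_0|,|f_0-\delta|/2\}\ge\delta/3$. Consequently $\E\sum_t\omega_t\ge T\delta/6$, and some realization of the signs does at least as well.
\end{proof}

The case $q=1$ determines the cost of a known exploration bonus. At round $t$ a learner picks $u_t$ from a finite subset of the unit ball. The mean reward of $x$ is $\langle\theta,x\rangle+\Delta_t(x)$, with $\|\theta\|_2\le1$ and $|\Delta_t|\le\varepsilon$, and it is observed with noise $\eta_t$. Regret is the cumulative gap to the best available mean reward. The variant of \LinUCB{} proposed by Lattimore, Szepesv\'ari and Weisz \cite[supplementary material]{lsw} maximizes the index
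\begin{equation}\label{eq:index}
\langle x,\hat\theta_t\rangle+\beta\|x\|_{V_t^{-1}}+\varepsilon\sum_{s<t}|x^\top V_t^{-1}u_s| .
\end{equation}
Their analysis has a misspecification term of order $\varepsilon T\sqrt{d\log T}$, while other algorithms achieve $\varepsilon T\sqrt d$ \cite{foster}. The true order for \eqref{eq:index} lies between the two.

\begin{proposition}\label{prop:linucb}
Let $T\ge2d$, $\beta\geq 1$ and $m=\min\{d,\log_2(1+L)\}$.
\begin{enumerate}
\item[(a)] If $\|\sum_{s<t}\eta_su_s-\theta\|_{V_t^{-1}}\le\beta$ for all $t\le T$, then the regret of \eqref{eq:index} is at most $2\beta\sqrt{2dTL}+8\varepsilon T\sqrt{dm}$.
\item[(b)] If $\varepsilon\sqrt{dm}\le1/400$, there is a noiseless instance in dimension $d+1$, with $T+\lceil\beta^2\rceil$ rounds, on which the regret of \eqref{eq:index} is at least $\varepsilon T\sqrt{dm}/1800$.
\end{enumerate}
\end{proposition}

For conditionally $1$-subgaussian noise and $\beta=1+\sqrt{dL+2\log T}$, the condition in (a) holds with probability at least $1-1/T$ \cite[Theorem 1]{abbasi}.

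\begin{proof}
(a) We have $\hat\theta_t-\theta=V_t^{-1}(\sum_{s<t}\eta_su_s-\theta)+V_t^{-1}\sum_{s<t}\Delta_s(u_s)u_s$. So the sum of the last two terms of \eqref{eq:index} bounds $|\langle x,\hat\theta_t-\theta\rangle|$ for every $x$, and round $t$ costs at most $2\varepsilon+2\beta\|u_t\|_{V_t^{-1}}+2\varepsilon\|a_t\|_1$. Sum over $t$, using Lemma~\ref{lem:restart}(i) and Proposition~\ref{prop:main}.

(b) Eq.~\eqref{eq:Z} below provides nonzero vectors $u_t$ and numbers $0\le Z_t\le\|a_t\|_1$ with $\sum_tZ_t\ge T\sqrt{dm}/300$ and $\sum_tZ_t^2\le8dmT$. Take $\theta=e_{d+1}$ and $\Delta_t=0$. In the first $N=\lceil\beta^2\rceil$ rounds, offer only $e_{d+1}$. In round $N+t$, offer $(u_t,0)$ and $c_te_{d+1}$, where $c_t=\min\{1,\varepsilon Z_t/3\}$.

Suppose that $(u_s,0)$ was chosen for all $s<t$. The design matrix is block diagonal, so the index of $c_te_{d+1}$ is at most $c_t(2+\varepsilon)\le\varepsilon Z_t$, while that of $(u_t,0)$ exceeds $\varepsilon\|a_t\|_1$. By induction the learner always chooses $(u_t,0)$. Since $\min\{1,v\}\ge v-v^2/4$, its regret is
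\[
\sum_tc_t\ge\frac{\varepsilon T\sqrt{dm}}{900}-\frac29\varepsilon^2dmT\ge\frac{\varepsilon T\sqrt{dm}}{1800}.\qedhere
\]
\end{proof}

\section{Proof of Proposition~\ref{prop:main}}\label{sec:proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
Put $h=T/L$. Since $1\le L\le T/(d\lambda)$, we have $h\ge1$ and $m\ge1$. Note that $T^{1/q}L^{1-1/q}=Th^{1/q-1}$.

\medskip\noindent\emph{Upper bounds.}
The main input is Lemma~\ref{lem:restart}, which shows that the weights decay with the lag $t-s$ on average. Its parts (i) and (iii) give
\begin{equation}\label{eq:Q}
\sum_{t=1}^TQ_t\le4dT,\qquad\text{where}\quad Q_t=\sum_{s<t}(h+t-s)\,a_{t,s}^2 .
\end{equation}
Let $m'=\min\{\log_2(1+L),1/(q-1)\}\ge1$. For $q<2$, set $\gamma=q/(2-q)\ge q$. Then
\[
\sum_{\tau=1}^T(h+\tau)^{-\gamma}\le h^{1-\gamma}\int_1^{1+L}x^{-\gamma}\,dx\le h^{1-\gamma}m',
\]
and H\"older's inequality yields
\[
\|a_t\|_q\le\sqrt{Q_t}\,\Big(\sum_{\tau=1}^T(h+\tau)^{-\gamma}\Big)^{1/(2\gamma)}\le h^{1/q-1}\sqrt{m'Q_t}.
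\]
For $q=2$ the last bound on $\|a_t\|_q$ is immediate from the definition of $Q_t$. By \eqref{eq:Q} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:up1}
W_q\le2\sqrt{dm'}\;T^{1/q}L^{1-1/q}.
\end{equation}

Next we use the notation $\ell_t$, $b_t$ of Lemma~\ref{lem:restart}. We have $W_1=\sum_t\sqrt{1+\ell_t}\,\|b_t\|_1$, so part (iv) gives $W_1\le2\sqrt2\,dT$. Part (i) gives $W_2\le\sqrt{2dTL}$. From $\|a_t\|_q\le\|a_t\|_1^{1-p}\|a_t\|_2^p$ and H\"older's inequality,
\begin{equation}\label{eq:up2}
W_q\le W_1^{1-p}W_2^p\le3d\;T^{1/q}L^{1-1/q}.
\end{equation}
As $m=\min\{d,m'\}$, Eqs.~\eqref{eq:up1} and \eqref{eq:up2} prove the upper bound on $W_q^*$. Finally, $\sqrt{1+\ell_t}\le1+\ell_t/2$ and $\|b_t\|_1\le\sqrt T\,\|a_t\|_2\le\sqrt T$, so parts (i) and (iv) also give
\begin{equation}\label{eq:up3}
W_1\le2dT+dL\sqrt T .
\end{equation}

\medskip\noindent\emph{Lower bound.}
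We build a sequence whose weights decay like $1/(h+t-s)$ over $\lfloor m\rfloor$ dyadic scales. Let $k=\lfloor m\rfloor\ge m/2$ and $n=\lfloor d/k\rfloor\ge d/(2k)$. Use the random sequence of Lemma~\ref{lem:design} with the rates $2^{-j}/h$, $j=1,\dots,k$, each given to at least $n$ coordinates.

For a lag $1\le\tau\le\min\{2^kh,t-1\}$, let $j\ge1$ be minimal with $\tau\le2^jh$. The rate $\alpha=2^{-j}/h$ satisfies $\alpha\tau\le1$ and $1/\alpha\le2(h+\tau)$. Hence
\begin{equation}\label{eq:profile}
\E|a_{t,t-\tau}|\ge\frac{\sqrt n}3\cdot\frac{e^{-1/2}}{2(h+\tau)}\ge\frac{\sqrt n}{10(h+\tau)} .
\end{equation}
Let $K=\lceil(2^k-1)h/2\rceil$. Then $K\le2^kh$ because $h\ge1$, and $K\le\lceil T/2\rceil$ because $2^k\le1+L$. Moreover
\begin{equation}\label{eq:harm}
\frac k5\le\frac12\log\frac{2^k+1}2\le\frac12\int_0^K\frac{dx}{h+x}\le\sum_{\tau=1}^K\frac1{h+\tau}\le\log(1+2^k)\le2m ,
\end{equation}
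where the first step uses $(2^k+1)/2\ge(3/2)^k$.

Define $Z_t=\sum_{\tau=1}^K|a_{t,t-\tau}|$ for $t>\lceil T/2\rceil$, and $Z_t=0$ otherwise. By \eqref{eq:profile} and \eqref{eq:harm}, at least $T/3$ rounds have $\E Z_t\ge k\sqrt n/50\ge\sqrt{dm}/100$. By \eqref{eq:harm} and Cauchy--Schwarz, $Z_t^2\le2mQ_t$ always. In view of \eqref{eq:Q}, some realization therefore satisfies
\begin{equation}\label{eq:Z}
\sum_{t=1}^TZ_t\ge\frac{T\sqrt{dm}}{300},\qquad\sum_{t=1}^TZ_t^2\le8dmT .
\end{equation}
Since $k(1-1/q)\le1$, H\"older's inequality gives
\[
\|a_t\|_q\ge(2^kh)^{1/q-1}Z_t\ge\tfrac12h^{1/q-1}Z_t .
\]
Summing over $t$ proves the lower bound on $W_q^*$.

\medskip\noindent\emph{The limit.}
Fix $d$, $\lambda$ and $R>1$. For large $T$, the rates $\alpha_i=R^{2i}/T$, $i=1,\dots,d$, are admissible in Lemma~\ref{lem:design}. The sets of lags $J_i=\{\tau\in\mathbb N:1/R<\alpha_i\tau\le R\}$ are disjoint and contained in $[1,T/R]$. So for every $t\ge1+T/R$,
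\[
\E\|a_t\|_1\ge\sum_{i=1}^d\frac1{1+d\sqrt{2\alpha_i}}\sum_{\tau\in J_i}\alpha_ie^{-\alpha_i\tau/2}.
\]
The right-hand side does not depend on $t$, and the inner sums are Riemann sums with mesh $\alpha_i\to0$. Thus
\[
\liminf_{T\to\infty}\frac{W_1^*}T\ge\Big(1-\frac1R\Big)\,d\int_{1/R}^Re^{-x/2}\,dx .
\]
This tends to $2d$ as $R\to\infty$, which matches \eqref{eq:up3}.
\end{proof}

\section{Technical Results}\label{sec:tech}

Part (i) of the first lemma is the classical Elliptical Potential Lemma, and part (ii) is a form of the case $p=2$ of \cite{cva}. Parts (iii) and (iv) come from restarting the latter at each round.

\begin{lemma}\label{lem:restart}
Let $\ell_t=\|u_t\|_{V_t^{-1}}^2\le1$ and $b_t=a_t/\sqrt{1+\ell_t}$. Then
\begin{enumerate}
\item[(i)] $\|a_t\|_2^2\le\ell_t$ and $\sum_t\ell_t\le2dL$;
\item[(ii)] $\sum_t\|u_t\|_{V_t^{-2}}\le\sqrt{2dT/\lambda}$;
\item[(iii)] $\sum_t\sum_{s<t}(t-s)\,a_{t,s}^2\le2dT$;
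\item[(iv)] $\sum_t\|b_t\|_1\le2dT$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $\|a_t\|_2^2=u_t^\top V_t^{-1}(V_t-\lambda I)V_t^{-1}u_t\le\ell_t$. The determinant lemma and the AM--GM inequality give
\[
\sum_t\ell_t\le2\sum_t\log(1+\ell_t)=2\log\det(V_{T+1}/\lambda)\le2dL,
\]
which is (i).

Now fix a round $r\in\{1,\dots,T\}$. For $s<r\le t\le T$, put
\[
f_t=\frac{V_r^{1/2}V_t^{-1}u_t}{\sqrt{1+\ell_t}},\qquad g_s=V_r^{-1/2}u_s,\qquad\text{so that}\quad b_{t,s}=\langle f_t,g_s\rangle .
\]
The Sherman--Morrison formula reads $f_tf_t^\top=V_r^{1/2}(V_t^{-1}-V_{t+1}^{-1})V_r^{1/2}$. By telescoping, and by the definition of $V_r$,
\begin{equation}\label{eq:gram}
\sum_{t\ge r}f_tf_t^\top\preceq I,\qquad\sum_{s<r}g_sg_s^\top\preceq I .
\end{equation}
For $r=1$, the trace of the first inequality gives $\sum_t\|u_t\|^2_{V_t^{-2}}\le2d/\lambda$, and (ii) follows by Cauchy--Schwarz. For any $r$, Eq.~\eqref{eq:gram} gives
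\[
\sum_{t\ge r}\sum_{s<r}a_{t,s}^2\le2\sum_{t\ge r}\sum_{s<r}\langle f_t,g_s\rangle^2\le2\sum_{t\ge r}\|f_t\|_2^2\le2d .
\]
Summing over $r$ counts each pair $s<t$ exactly $t-s$ times, which proves (iii).

For (iv), fix $c\in\{3,\dots,2T-1\}$ and take $r=\lceil c/2\rceil$. Every pair $s<t$ with $s+t=c$ satisfies $s<r\le t$, and no index occurs in two such pairs. Hence
\[
\sum_{s<t,\ s+t=c}|b_{t,s}|\le\Big(\sum_{t\ge r}\|f_t\|_2^2\Big)^{1/2}\Big(\sum_{s<r}\|g_s\|_2^2\Big)^{1/2}\le d .
\]
There are fewer than $2T$ values of $c$.
\end{proof}

The second lemma describes the example. Each coordinate grows exponentially at its own rate, and random signs keep the coordinates nearly uncorrelated.

\begin{lemma}\label{lem:design}
Let $\alpha_1,\dots,\alpha_d\in(0,L/(2T)]$, and let $\xi_1,\dots,\xi_T$ be independent and uniform on $\{\pm1\}^d$. Define
\[
u_t=D_t\xi_t,\qquad D_t=\operatorname{diag}(\sigma_{t,1},\dots,\sigma_{t,d}),\qquad\sigma_{t,i}=\sqrt{\lambda\alpha_i(1+\alpha_i)^{t-1}} .
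\]
Then $\|u_t\|_2\le1$. If at least $n\geq1$ of the rates are equal to $\alpha$, then for all $1\le s<t\le T$,
\[
\E|a_{t,s}|\ge\alpha e^{-\alpha(t-s)/2}\,\max\Big\{\frac{\sqrt n}3,\ \frac1{1+d\sqrt{2\alpha}}\Big\}.
\]
\end{lemma}

\begin{proof}
Since $T/(d\lambda)=e^L-1\ge Le^{L/2}$, we have $\|u_t\|_2^2\le d\lambda\frac L{2T}e^{L/2}\le\frac12$, and also $\alpha\le1/(2d)$.

Write $a_{t,s}=\langle\xi_t,x\rangle$, where $x=D_tV_t^{-1}u_s$ is independent of $\xi_t$. Conditionally on $x$, we apply Lemma~\ref{lem:khin}, or Jensen's inequality in all signs but one, to get
\begin{equation}\label{eq:x}
\E|a_{t,s}|\ge\max\big\{\E\|x\|_2/\sqrt2,\ \E\|x\|_\infty\big\}.
\end{equation}
To avoid inverting $V_t$, we pair $x$ with a test vector. Let $G$ be a set of $n$ coordinates of rate $\alpha$, and let $\sigma_r$ be the common value of $\sigma_{r,j}$ for $j\in G$. Let $z$ agree with $\xi_s$ on $G$ and vanish elsewhere, and put $w=(\alpha/\sigma_t)D_t^{-1}V_tz$. The pairing is deterministic:
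\begin{equation}\label{eq:pair}
\langle x,w\rangle=\frac\alpha{\sigma_t}\langle u_s,z\rangle=n\alpha(1+\alpha)^{-(t-s)/2}\ge n\alpha e^{-\alpha(t-s)/2}.
\end{equation}

The $i$-th diagonal entry of $V_t$ is $\lambda(1+\alpha_i)^{t-1}=\sigma_{t,i}^2/\alpha_i$. So the diagonal of $V_t$ contributes exactly $z$ to $w$, and
\[
w_i-z_i=\alpha\sum_{r<t}\frac{\sigma_{r,i}}{\sigma_{t,i}}\,\frac{\sigma_r}{\sigma_t}\sum_{j\in G\setminus\{i\}}\xi_{r,i}\,\xi_{r,j}\,\xi_{s,j}.
\]
The products of signs with $r\ne s$ are distinct monomials of degree three, hence orthonormal. Those with $r=s$ all equal $\xi_{s,i}$, which is orthogonal to the former. As $\sigma_{r,i}\le\sigma_{t,i}$,
\[
\E(w_i-z_i)^2\le\alpha^2\Big(n\sum_{\tau\ge1}(1+\alpha)^{-\tau}+n^2\Big)=\alpha n+\alpha^2n^2\le2\alpha n .
\]
It follows that $\E\|w\|_2\le\sqrt n+\sqrt{2d\alpha n}\le2\sqrt n$. By \eqref{eq:pair}, Cauchy--Schwarz and the convexity of $v\mapsto1/v$,
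\[
\E\|x\|_2\ge\frac{n\alpha e^{-\alpha(t-s)/2}}{\E\|w\|_2}\ge\frac{\sqrt n}2\,\alpha e^{-\alpha(t-s)/2}.
\]
Repeating the argument with a singleton $G$ gives $\E\|w\|_1\le1+d\sqrt{2\alpha}$, and therefore $\E\|x\|_\infty\ge\alpha e^{-\alpha(t-s)/2}/(1+d\sqrt{2\alpha})$. Both claims now follow from \eqref{eq:x}.
\end{proof}

We close the section with the two classical moment inequalities used above.

\begin{lemma}[Khintchine's inequality, see \cite{haagerup}]\label{lem:khin}
If $\xi$ is uniform on $\{\pm1\}^d$, $x\in\R^d$ and $r\ge2$, then
\[
\E|\langle\xi,x\rangle|\ge\|x\|_2/\sqrt2,\qquad\E|\langle\xi,x\rangle|^r\le r^{r/2}\|x\|_2^r .
\]
\end{lemma}

\begin{lemma}[von Bahr--Esseen inequality \cite{vbe}]\label{lem:vbe}
If $X_1,\dots,X_n$ are independent and centered and $q\in[1,2]$, then $\E|\sum_sX_s|^q\le2\sum_s\E|X_s|^q$.
\end{lemma}

\section{Conclusions}

The bound of \cite{cva} for powers below one extends to the least-squares weights, and Proposition~\ref{prop:main} gives the exact order of the price. For fixed $q>1$, every estimator pays that price. For $q=1$ it involves an iterated logarithm, which also appears in the regret of \eqref{eq:index}. These statements concern worst-case covariate sequences and one specific algorithm, and they do not determine the minimax regret of heavy-tailed bandits. The leading constant of $W_1^*$ when $d$ grows with $T$ remains open.

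\end{document}
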